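# A $1+o(1)$ APPROXIMATION ALGORITHM FOR SINGLE ROUND-ROBIN TTP(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single round-robin traveling tournament problem with metric distances. Both the timetable and the venues are to be chosen, and no team may play more than $k$ consecutive home games or away games. For $k=2$ we give a randomized polynomial-time algorithm with expected approximation ratio $1+O(n^{-c})$ for $n$ teams, where $c=10^{-4}$. This yields a randomized approximation scheme for a problem for which only a constant ratio was known. For every fixed $k\ge3$, we prove that approximation within some constant factor greater than one is NP-hard.

## 1 INTRODUCTION

The traveling tournament problem (TTP) of Easton et al. (2001) asks for a round-robin schedule of minimum total travel; see Van Bulck et al. (2026) for a survey. Its approximability has been studied mainly for double round-robin tournaments. This paper treats tournaments in which each pair of teams meets once.

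Let $T$ be a set of $n$ teams, with $n$ even. The distances $d_{ij}\ge0$ between their venues are symmetric and satisfy the triangle inequality. A single round-robin tournament has $n-1$ slots. Every team plays once per slot, and every two teams meet once, at the venue of one of them. A team starts and ends at home and moves directly between the venues of its games. Its *pattern* is its sequence of letters H (home) and A (away).

**Single Round-Robin Traveling Tournament Problem (STTP($k$))**
**Input:** Teams $T$ and distances $(d_{ij})$.
**Output:** A single round-robin tournament such that

C1. no pattern has more than $k$ consecutive equal letters,
C2. the total traveling distance is minimum subject to C1.

For the double round-robin problem with $k=2$, Thielen and Westphal (2012) obtained the ratio $1+O(1/n)$ when $4$ divides $n$. Imahori (2021) and, independently, Zhao and Xiao settled the other case. Zhao and Xiao (2022) give the ratios $1+3/n$ and $1+5/n$ for the two cases. For fixed $k\ge3$ that problem is APX-hard (Zhao and Xiao, 2023).

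A single round-robin variant was already considered by Russell and Leung (1994). Imahori (2021) observed that every feasible solution of STTP(2) is a constant-factor approximation, and asked for better ratios, such as $1+O(1/n)$. We know of no earlier ratio below the trivial value 2 of Section 2.

The double round-robin constructions do not carry over. They send almost all teams along one minimum weight perfect matching, with the pattern HHAA. When venues can be chosen, this loses a constant factor. For example, let one team be at distance 1 from a place shared by all the others. The total distance is about $3n/2$ if this team repeats HHAA, and about $4n/3$ if it repeats HAA. A good schedule must therefore decide who visits whom, and it must synchronize patterns of different periods.

**Theorem 1.** *There is a randomized polynomial-time algorithm for STTP(2) that always returns a feasible schedule. The expected total distance is at most $1+O(n^{-c})$ times the optimum, where $c=10^{-4}$.*

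**Theorem 2.** *For every fixed $k\ge3$ there is $\delta_k>0$ such that it is NP-hard to approximate STTP($k$) within $1+\delta_k$.*

Theorem 1 answers Imahori's question with a ratio tending to one, but it does not reach his suggested rate $1/n$. The exponent is not optimized, and the result is asymptotic.

## 2 LOWER BOUNDS

Let $s(i)=\sum_j d_{ij}$ and $\Delta=\sum_i s(i)$. A *single trip* $(i;j)$ of team $i$ to the host $j$ costs $2d_{ij}$. A *double trip* $(i;j,l)$ costs $d_{ij}+d_{jl}+d_{li}$. The cost of a trip is between one and two times the sum of the distances from $i$ to its hosts. Hence every feasible schedule for STTP(2) costs between $\Delta/2$ and $\Delta$.

A *plan* is a set of such trips in which every pair of teams has exactly one game. It has no timetable. Let $\tau_i$, $h_i$ and $a_i$ be the numbers of trips, home games and away games of team $i$. The plan of a feasible schedule satisfies
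$$\tau_i\le h_i+1,\qquad h_i\le 2\tau_i+2\qquad(i\in T).\tag{1}$$
Let LB be the minimum cost of a convex combination of plans that satisfies (1) on average. Then
$$\Delta/2\le \mathrm{LB}\le \mathrm{OPT}.\tag{2}$$

A plan is a matching in the line graph of $K_n$, together with a venue for each unmatched pair. Linear optimization over plans is therefore a weighted matching problem. By the equivalence of optimization and separation (Grötschel et al., 1988), we can compute LB in polynomial time, together with an optimal combination of polynomially many plans. We will show that this bound is asymptotically exact.

## 3 ALGORITHM

The schedule has two phases. The first phase realizes almost all trips of a nearly optimal plan. The short second phase contains the remaining games. Put
$$\varepsilon=n^{-1/10000},\qquad \rho=\varepsilon^{25}=n^{-1/400},\qquad\gamma=\rho^2,\qquad\beta=\rho^{60}.$$
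We ignore the rounding of these parameters. The abbreviation *whp* means with probability $1-n^{-\omega(1)}$. For a vector $x$ on pairs of teams, $x(j)$ is its sum over the pairs containing $j$.

We use the following *pairing rule* to give venues to a sequence of disjoint perfect matchings. Take the matchings two at a time and orient each cycle of their union cyclically. Each team then has HA or AH in these two slots. A last unpaired slot is oriented arbitrarily. No three consecutive letters are equal. If $n$ is below a constant, or if a step below fails, we output any 1-factorization of $K_n$ with this rule.

**Step 1: Choosing one plan.** We merge the plans of the optimal combination along a balanced binary tree, in the manner of Arora et al. (2002) and Chekuri et al. (2011).

To merge two plans, first split each of their double trips into two single trips, independently with probability $n^{-1/4}$. The remaining double trips form paths and cycles in the line graph. On each component, including isolated vertices, independently take the trips of one of the two plans, with probabilities proportional to their coefficients. The new plan receives the sum of the coefficients.

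**Step 2: Reserving games.** Split $T$ randomly into equal halves $T_1,T_2$. Put each pair in a graph $R_2$ with probability $\varepsilon^6$. Put each remaining pair between the halves in a graph $R_1$ with probability $\varepsilon$. Delete the games of $R_1\cup R_2$ from the plan, shortcutting the trips. Then, while some team $i$ has two single trips and $2\tau_i>h_i$, join them into a double trip. Neither operation increases the cost.

From now on, trips and their counts refer to this reduced plan. Let $N=(1-\varepsilon^6)(1-\varepsilon/2)n$, and let $\eta_i$ be the point of $[1/3,2/3]$ nearest to $h_i/N$. Define
$$\alpha(\eta)=\min\{(1-\eta)/2,\ 1-3\eta/2\},\qquad \sigma(\eta)=\max\{0,\ 2\eta-1\}.$$
We will see that team $i$ has about $N\alpha(\eta_i)$ double trips and $N\sigma(\eta_i)$ single trips.

**Step 3: Choosing patterns.** Let $m_e$ be the number of double trips whose two hosts form the pair $e$. The pair $e$ and these trips are *frequent* if $m_e\ge\beta n$. Set $x_e=(1-4\gamma)m_e/N$ for frequent pairs, and $x_e=0$ otherwise. We first break the support of $x$ into small pieces.

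**Lemma 1.** *Suppose $x\ge0$, all $x(j)\le2/3$, and all nonzero $x_e$ are at least $\beta/2$. In polynomial time we can sample $y\ge0$ such that:*

*(a) $y(j)\le x(j)+\gamma$ for all $j$;*
*(b) each component of the support of $y$ has $O(\rho^{-42})$ teams;*
*(c) $(1-O(\gamma))x_e\le \mathbb E y_e\le x_e$ for all $e$;*
*(d) for each fixed set $M$ of at most $n$ pairs in the support of $x$, whp $\sum_{e\in M}y_e/x_e\le|M|+\gamma n$.*

A *frame* consists of a pattern satisfying C1 for each team, and a family of disjoint *host pairs*. A host pair on $e=\{j,l\}$ consists of a home slot of $j$ and a home slot of $l$ that are consecutive, in either order. One visitor can use both on a double trip. The next lemma is the central one. It shows that the periods three and four can be synchronized without loss.

**Lemma 2.** *Suppose $y\ge0$ and $y(j)\le\eta_j\in[1/3,2/3]$ for all $j$. In polynomial time we can list a distribution on frames of period 12, invariant under time shifts, such that at every slot:*

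*(a) the expected number of host pairs on $e$ starting there is $y_e$;*
*(b) team $j$ is at home with probability $\eta_j$;*
*(c) team $j$ starts a maximal away run of length two with probability $\alpha(\eta_j)$, and one of length one with probability $\sigma(\eta_j)$.*

The first phase has $K=\lfloor N/(\ell+2)\rfloor$ *blocks* of $\ell=\lceil\sqrt n\rceil$ slots. Each block is followed by two *buffer* slots. Independently for each block, sample $y$ by Lemma 1. Then apply Lemma 2 independently to each component of its support, including isolated teams.

Finally, *reset* each team independently with probability $\rho$. A reset team receives a uniformly random shift of HHAA, and its host pairs are dissolved. With probability $1/2$, we also treat all of its away runs as two runs of length one.

**Step 4: Placing trips.** The slots of the teams are now divided into *ports*. The four kinds of port are double away runs, single away runs, host pairs and unpaired home slots. A *placement* of a trip at a slot $t\in\{1,\dots,\ell-1\}$ of a block consists of the following ports.

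| Trip | Visitor's port at $t$ | Hosts' ports |
|---|---|---|
| $(i;j)$ | single run | unpaired slot $t$ of $j$ |
| frequent $(i;j,l)$ | double run | a host pair on $\{j,l\}$ starting at $t$ |
| other $(i;j,l)$, in a fixed order | double run | unpaired slots $t$ of $j$ and $t+1$ of $l$ |

Let $\pi_q$ be the expected number of placements of trip $q$ at one slot, given the vector $y$ of the block. It can be computed from the listed distributions. Put $\omega_q=y_e/x_e$ if $q$ is frequent with hosts $e$, and $\omega_q=1$ otherwise. Give each placement of $q$ in this block the weight
$$w=\omega_q/(N\pi_q).\tag{3}$$
Form a hypergraph whose vertices are the trips and the ports. Each placement is an edge, consisting of its trip and its ports. The *load* of a vertex, or of two vertices, is the total weight of the edges containing it, or both.

**Lemma 3.** *Let a weighted hypergraph have polynomially many edges, each with three or four vertices. Suppose every vertex has load at most 1 and every two vertices have load at most $\rho^{20}$. In polynomial time we can sample a matching $M$ such that each fixed edge set $F$ with $w(F)\le n$ satisfies $|M\cap F|\ge w(F)-2\rho n$ whp.*

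If the largest vertex load exceeds 1, divide all weights by it. Apply Lemma 3 and schedule the chosen placements.

**Step 5: Filling the first phase.** We change a few patterns so that each slot has $n/2$ letters H, and we give letters to the buffer slots. We then complete each slot to a perfect matching with games of $R_2$.

**Step 6: The second phase.** Using $R_1$, we split the unplayed games into perfect matchings. We append these with the pairing rule. The details of Steps 5 and 6 are given with their analysis.

## 4 ANALYSIS OF ALGORITHM

We prove the three lemmas, then feasibility, and then the ratio. We use the standard inequalities of Chernoff–Hoeffding, Bernstein and McDiarmid. We also use Freedman's (1975) inequality: if a martingale has steps at most $J$ and total conditional variance at most $V$, then it ever deviates by $\lambda$ with probability at most $2\exp(-\lambda^2/(2V+2J\lambda/3))$.

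### Proof of Lemma 1

Let $Q=\lceil\gamma^{-2}\rceil$, $L=4Q+2$, $D=\lceil\gamma^{-3}\rceil$ and $S=D^7$. Starting from $z=x$, we run a martingale in which each step changes at most $L$ coordinates. Part (i) is a form of dependent rounding (Gandhi et al., 2006), and part (ii) is standard ball growing (Bartal, 1996).

(i) Suppose a ball of radius $Q$ in the support of $z$ spans more edges than vertices. Take two edges outside a breadth-first tree of the ball, together with the tree paths from their ends to the root. This subgraph has at most $L$ edges, and more edges than vertices. So it supports a vector $u\ne0$ with all $u(j)=0$. Move along $u$ or $-u$ until a coordinate vanishes, with probabilities that preserve the mean. Repeat while such a ball exists.

(ii) Grow a ball in the support layer by layer, stopping with probability $\gamma$ after each layer. Remove it as a *cluster* and repeat on the rest. Each edge ends up between two clusters with probability at most $\gamma$. Whp all radii are at most $Q$. By (i), each cluster is then a tree of depth at most $Q$ with at most one extra edge.

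(iii) Round each edge inside a cluster to an adjacent multiple of $1/D$, independently and preserving the mean. The variance of the change in $z(j)$ is at most $1/D$. By Bernstein's inequality, whp $z(j)\le x(j)+\gamma$ for all $j$. If this or the bound on the radii fails, stop and return $y=0$.

(iv) Consider the forest of tree edges with positive value. Its degrees are at most $D$. While it has a tree with more than $S$ vertices, choose two vertices of that tree independently and uniformly. Add $+1/D$ and $-1/D$ alternately along the path between them, with a random initial sign. Delete the two chosen vertices and all edges of value zero from the forest.

Let $y=z$ on the edges inside clusters with no deleted end, and $y=0$ elsewhere. Part (iv) preserves $z(j)$ at undeleted vertices. This gives (a), and it shows that $z_e\in[0,1]$ throughout. The extra edge of a cluster joins at most two final trees, which gives (b).

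We claim that a given vertex $j$ is deleted with probability $O(D^{-2})$. Suppose its tree has $s>S$ vertices. Some edge $f$ has at least $s/(2D)$ vertices on each side. Consider the rounds on the tree of $j$ until its size drops to $(1-1/(4D))s$ or $j$ is deleted. In each such round the path contains $f$ with probability at least $1/(16D^2)$. Each change of $z_f$ increases $\mathbb E z_f^2$ by $D^{-2}$. So the expected number of these rounds is at most $16D^4$. Each round deletes $j$ with probability at most $3/s$. Summing over the geometrically decreasing sizes $s>S$ gives $O(D^5/S)$, as claimed.

An edge $e$ lies inside a cluster and is positive after (iii) with probability at most $Dx_e$. Hence the deletions lower its mean by $O(x_e/D)$. Part (ii) lowers it by at most $\gamma x_e$, and failures contribute $n^{-\omega(1)}$. Since $y\le z$, this proves (c).

For (d), put $\lambda=\gamma\beta/(4L)$ and
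$$\Psi(z)=\prod_{e\in M}\bigl(1+(\exp(\lambda L/x_e)-1)z_e\bigr)^{1/L}.$$
This function is concave in any $L$ of its coordinates, so it is a supermartingale. It is at least $\exp(\lambda\sum_M z_e/x_e)$, and initially it is at most $\exp(\lambda|M|(1+\gamma/2))$. By Markov's inequality, (d) fails with probability at most $\exp(-\lambda\gamma n/2)$. ∎

### Proof of Lemma 2

*Reduction to a vertex.* Consider the polytope of all $(y',f,\eta')$ with
$$y'\ge0,\qquad f\ge0,\qquad y'(j)+f_j=\eta'_j .$$
Here $y'$ is supported on the support of $y$. The variable $\eta'_j$ ranges over one of the intervals $[1/3,1/2]$ and $[1/2,2/3]$ that contains $\eta_j$. Both $\alpha$ and $\sigma$ are affine on these intervals. By Carathéodory's theorem, it suffices to treat a vertex of the polytope, and one component of the support of $y'$.

At a vertex, the columns of the variables that are not at a bound are linearly independent. This leaves two possibilities.

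- The component is a tree, and at most one of its variables $f_j,\eta'_j$ is not at a bound.
- The component has exactly one cycle, which is odd, and all its variables $f_j,\eta'_j$ are at bounds.

Removing leaves one at a time shows that $6\eta'_j\in\{2,3,4\}$. We call this number the *type* of $j$. It also shows that all $6f_j$ and all *values* $\xi_e=6y'_e$ are integers, except that the values on the cycle may all lie in $\mathbb Z+1/2$.

We will give the types 2, 3, 4 shifts of HAA, HHAA, HHA respectively, with $2\xi_e$ host pairs on $e$ in every 12 slots. A uniformly random time shift then gives (a)–(c).

*Cells and links.* A slot $t\in\mathbb Z_{12}$ has *colour* $b=t\bmod3$. Its *sign* $s$ is $+1$ if $t\equiv0,1\pmod4$, and $-1$ otherwise. The six even slots correspond to the six *cells* $(s,b)$, and so do the six odd slots. An even slot $(s,b)$ and an odd slot $(s',b')$ are consecutive exactly when
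$$ss'(b'-b)\equiv1\pmod3.\tag{4}$$

A *column* consists of the two cells of one colour, and a *row* of the three cells of one sign. A team of type 2, 3 or 4 receives as its *layout* a column, a row or two columns, respectively. We use one copy of the layout for its even home slots and one for its odd home slots. We call these copies its two *sides*. This gives the required pattern, even if all signs on one side are reversed.

A *link* between two sets of cells is a bijection on which $ss'(b'-b)$ is constant and nonzero modulo 3. Each of our links joins an even side to an odd side. If the links form a forest on the sides, we can reverse signs side by side so that all constants become 1. By (4), the links then consist of host pairs.

A *shape* is a single cell, a column, a *row pair* (two cells of a row), a row, a *hook* (a column and a lone cell), or two columns. The following links are checked directly from the definition.

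- (L1) A shape is linked to its translate by $\pm1$ in colour, with or without a reversal of all signs.
- (L2) The column of colour $b$ is linked, by either bijection, to a row pair missing colour $b$.
- (L3) Any hook is linked to any row. The lone cell goes to the cell that has the colour of the hook's column.

Restricting a link gives a link. So does applying the same permutation of colours to both of its ends.

*Trees.* By (L1)–(L3), any two shapes of equal size can be linked after permuting the colours, and possibly reversing the signs, of the second. Also, a layout can be split into shapes of any prescribed sizes. We can therefore build a tree from its root downward. For an edge of value $\xi$, we link shapes of size $\xi$ in the parent and the child. We use this link for both choices of the even side. The $6f_j$ remaining cells stay unpaired. The same construction handles the trees attached to the cycle.

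*The cycle.* Let the cycle be $v_1,\dots,v_g$, with its least value on $v_gv_1$. Let $\kappa\in\{1,2,3,4\}$ be twice that value. Put $\mu_r=\xi_{v_rv_{r+1}}-\kappa/2$, an integer. We split the layout of $v_r$ into sets $F_r,I_r,O_r$ of sizes $\kappa,\mu_{r-1},\mu_r$, and shapes for its tree edges. On each edge $v_rv_{r+1}$ we need two links:
$$O_r\cup F_r\ (\text{even})\ \leftrightarrow\ I_{r+1}\cup F_{r+1}\ (\text{odd}),\qquad O_r\ (\text{odd})\ \leftrightarrow\ I_{r+1}\ (\text{even}).$$
They give the required $2\mu_r+\kappa$ host pairs. Since $g$ is odd and $\mu_g=0$, the links form a forest on the sides.

*Case $\kappa\ge3$.* Properly colour the cycle with colours $b_r\in\mathbb Z_3$. For each type, fix a layout with a subset $F$ of size $\kappa$, and give $v_r$ the translate of both by $b_r$. Edges between equal types are handled by (L1). An edge between different types has $\kappa=3$ and $\mu_r=0$, so (L3) applies.

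*Case $\kappa=2$.* We choose a colour $b_r$ for each team. For types 2 and 4, $F_r$ is the column $b_r$, and the second column of type 4 is $b_r+1$. For type 3, $F_r$ is the row pair missing $b_r$. Call a cycle edge *mixed* if exactly one of its ends has type 3. The required links exist under the following conditions.

- On an unmixed edge, $b_{r+1}\ne b_r$ suffices, by (L1).
- On a mixed edge with $\mu_r=1$, the first link exists by (L3). The second only needs its two cells to have different colours, which allows two values of $b_{r+1}-b_r$.
- On a mixed edge with $\mu_r=0$, the equality $b_{r+1}=b_r$ suffices, by (L2). Call such an edge *rigid*.

The sum of two 2-element subsets of $\mathbb Z_3$ is $\mathbb Z_3$. So the conditions can be met if at least two edges are not rigid. An odd cycle has an unmixed edge, and we may now assume that all other edges are rigid.

Suppose a team of type 3 has $\mu=0$ on both of its cycle edges. Its even side is linked only to its successor on the cycle, and its odd side only to its predecessor. We choose its missing colour separately on the two sides. The conditions then form a path and can be met. The two remaining cells serve a tree edge of value 1. We give the child's cell a colour different from both.

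If there is no such team, the cycle is a triangle. It has two teams of type 3 joined by value 2, and each is joined by value 1 to the third team. Here we give the slots explicitly. The teams $p,p'$ of type 3 are at home in $\{0,1,4,5,8,9\}$ and $\{2,3,6,7,10,11\}$. The third team $v$ uses $\{0,3,6,9\}$, and any second column goes to its trees. The host pairs are
$$vp:\ (0,1),(9,8);\qquad vp':\ (3,2),(6,7);\qquad pp':\ (0,11),(4,3),(5,6),(9,10).$$

*Case $\kappa=1$.* Write $F_r=\{\phi_r\}$. For type 4, choose $I_r$ and $O_r$ as follows. A set of size two is the column not containing $\phi_r$. A set of size one is the other cell in the column of $\phi_r$. If both have size one, the second is instead the other cell in the row of $\phi_r$. For all types, $I_r\cup F_r$ and $O_r\cup F_r$ are now shapes, and the remaining cells split into shapes as needed.

By (L1)–(L3), we can place $v_2,\dots,v_g$ in turn so that the first link sends $\phi_r$ to $\phi_{r+1}$. Its restriction is the second link. The edge $v_gv_1$ only requires $\phi_g$ and $\phi_1$ to have different colours. It therefore suffices to show that the colour of $\phi_g$ can be changed. Consider the two shapes at $v=v_{g-1}$.

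- Suppose one of them is a single cell or a column. It is fixed when we exchange the two colours other than that of $\phi_{g-1}$. Apply this exchange to $v$ and $v_g$ if it is the incoming shape, and to $v_g$ alone otherwise.
- Otherwise $v$ has type 3, and both shapes are row pairs. If one is linked to another row pair, replace that translation by the opposite one, and translate the subsequent teams accordingly.
- Otherwise both row pairs are linked to columns. These columns have different colours by (L2). In $v$ and $v_g$, exchange the two colours other than that of the column at $v_{g-2}$.

Each operation keeps the links along the path and changes the colour of $\phi_g$. ∎

### Proof of Lemma 3

This is a quantitative form of the Rödl–Pippenger matching theorem (see Kahn, 1996). The proof adapts to hypergraphs the martingale argument of Blikstad et al. (2024).

Start with $W_e=(1-\rho)w_e$ and scan the edges in any order. Accept $e$ with probability $W_e$. For each unscanned $f$ that meets $e$, set $W_f=0$ if $e$ is accepted, and divide $W_f$ by $1-W_e$ otherwise. Each $W_f$ is a martingale. For an unmatched vertex $v$, put
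$$q_v=\prod_{\text{scanned }e\ni v}(1-W_e),\qquad Y_v=1-q_v+q_v\sum_{\text{unscanned }e\ni v}W_e .$$
Freeze $Y_v$ when $v$ is matched. Scanning an edge through $v$ leaves $Y_v$ unchanged, so $Y_v$ is a martingale. It starts at no more than $1-\rho$. Stop if some $Y_v$ exceeds $1-\rho/2$.

Until then, $q_v\ge\rho/2$ for every unmatched $v$. Hence $W_f\le Aw_f$, where $A=(2/\rho)^4$. In particular, $W_f\le1/2$.

When an edge $g\not\ni v$ is scanned, let $J_g$ be the sum of $W_f$ over the unscanned $f\ni v$ that meet $g$. Then $Y_v$ changes by at most $J_g\le4A\rho^{20}$, with conditional variance at most $2W_gJ_g^2$. Since $\sum_gW_gJ_g\le4A^2$, the total variance is $O(A^3\rho^{20})=O(\rho^8)$. By Freedman's inequality, whp we never stop.

Finally consider $\sum_{e\in F}W_e$, counting a scanned edge as 1 if it was accepted and as 0 otherwise. This is a martingale that starts at $(1-\rho)w(F)$. By the same calculation, its steps are $O(A)$ and its total variance is $O(A^3n)$. Whp it changes by less than $\rho n$. ∎

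### Feasibility

We show that whp all steps succeed and produce a feasible schedule.

*Steps 1 and 2.* In each merge, whp the splitting changes every $\tau_i$ by $O(n^{3/4})$ and leaves components with at most $n^{1/3}$ vertices. By Hoeffding's inequality, the merged $\tau_i$ and $h_i$ are whp within $O(n^{3/4})$ of their weighted averages. There are $O(\log n)$ levels, so the final plan satisfies (1) up to $O(n^{4/5})$.

Of any fixed set of games of one team, Step 2 whp keeps the fraction $N/n$, up to $n^{2/3}$ games. Apply this to the home games, the away games and the first games of the trips. Recall also that $\tau_i\le a_i\le2\tau_i$. Up to errors $O(n^{4/5})$, we obtain
$$a_i+h_i=N,\qquad N/3\le h_i\le2N/3,\qquad h_i\le2\tau_i .$$
Joining single trips stops when $2\tau_i\le h_i$ or when at most one single trip is left. Hence $\tau_i=\max\{a_i,h_i\}/2+O(n^{4/5})$. It follows that, up to $O(n^{4/5})$, team $i$ has
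$$N\eta_i\text{ home games},\quad N\alpha(\eta_i)\text{ double trips},\quad N\sigma(\eta_i)\text{ single trips}.\tag{5}$$
In particular $x(j)+\gamma\le\eta_j$, so Lemmas 1 and 2 apply.

Chernoff bounds also give the following whp.

- (R1) All degrees in $R_1$ lie between $\varepsilon n/3$ and $\varepsilon n$. Any subsets of $T_1$ and $T_2$ of size at least $\varepsilon n/5$ are joined by at least $\varepsilon^3n^2/100$ edges of $R_1$.
- (R2) All degrees in $R_2$ are $(1+o(1))\varepsilon^6n$. Any two disjoint sets of size at least $\varepsilon^6n/5$ are joined by at least $\varepsilon^{18}n^2/100$ edges of $R_2$.

*Steps 3 and 4.* The resets give $\pi_q\ge(\rho/8)(1-\rho)^2y_e$ for a frequent trip, and $\pi_q\ge(\rho/8)^3$ for any other trip. So the weights (3) are $O(\rho^{-61}/n)$ and $O(\rho^{-3}/n)$, respectively.

The load of a trip has mean $K(\ell-1)\mathbb E\omega_q/N=1-O(\gamma)$, by Lemma 1(c). It is a sum of $K$ independent terms, each of size $O(\ell\rho^{-61}/n)$. Whp it is $1\pm O(\rho)$.

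Next fix a block and its vector $y$. Fix also a kind of port for one team or one frequent pair. Let $p$ be the expected number of such ports per slot. Let $m$ be the sum of $\omega_q$ over the trips that need such a port. We claim that whp
$$m\le(1+O(\rho))Np.\tag{6}$$
For host pairs on $e$, we have $m=Ny_e/(1-4\gamma)$ and $p=(1-\rho)^2y_e$. For the other kinds, we have $p\ge\rho/8$ by the resets, and
$$p\ge(1-\rho)(m/N-3\gamma).$$
The latter follows from (5) and Lemma 2, using Lemma 1(d) for double runs and Lemma 1(a) for unpaired home slots. These two bounds imply (6).

Now consider one possible port of this kind, lying in the component $C$ of the support of $y$. Call a trip *exceptional* if one of its teams, other than those of the port, lies in $C$. For any other trip, $\pi_q=p\,\mathbb EY_q$. Here $Y_q$ is the number of ways to choose its remaining ports, and it depends only on the other components. By (6), these trips contribute a load of mean at most $1+O(\rho)$.

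We bound the weight of the possible placements through this port that involve one given further team.

- For an unpaired home slot, that team occurs in at most $\beta n+1$ relevant trips. The weight is $O(\rho^{57})$. Summed over all teams, it is $O(\rho^{-3})$.
- For any other port, that team occurs in at most one relevant trip. The weight is $O(\rho^{-61}/n)$. Summed over all teams, it is $O(\rho^{-61})$.

By Lemma 1(b), the exceptional trips contribute $O(\rho^{15})$. Moreover, the squares of the largest possible effects of the independent components sum to $O(\rho^{12})$. By McDiarmid's inequality, whp every port has load at most $1+O(\rho)$. The same weight bounds show that any two vertices have load $O(\rho^{57})$.

Thus Lemma 3 applies after a rescaling by $1-O(\rho)$. For each team, let $F$ consist of the placements of all trips that involve it. We conclude that all but $O(\rho n)$ of its planned games are scheduled. Hence it is idle in only $O(\rho n)$ slots of the first phase.

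*Step 5.* By (5), $\sum_j\eta_j=n/2+O(n^{4/5})$. The components are small and independent. So whp, in every slot of a block, the numbers of letters H and A differ by at most $C_0\rho n$, for a constant $C_0$. For the same reason, every team has at least $(1/3-o(1))\varepsilon^6n$ neighbours in $R_2$ with each letter.

In each block, choose three disjoint random groups of $\lceil2C_0\rho n\rceil$ teams and cancel their games in that block. Give the groups the three shifts of the periodic word HA?, where each ? is a free letter. Any choice of the free letters satisfies C1. In each slot, one group has H, one has A and one is free. Whp the imbalance among the other teams is at most $2C_0\rho n$. Since $n$ is even, the free group can remove it exactly. By Hoeffding's inequality over the blocks, whp each team loses only $O(\rho n)$ games.

In the first slot of a buffer, a team takes the opposite of its preceding letter. In the second, it takes the opposite of its following letter. After the last block, the second buffer letter is instead the opposite of the first. Now all patterns satisfy C1 and end with HA or AH. Every slot is balanced, and in every slot each team has at least $\varepsilon^6n/4$ neighbours in $R_2$ with each letter.

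We fill the idle slots by augmenting paths, using each edge of $R_2$ at most once. Call a team *busy* once it has been an inner vertex of $\sqrt\rho\,n$ paths. Busy teams are not used as inner vertices again. There are $O(\rho n^2)$ augmentations in all. Hence there are always $O(\sqrt\rho\,n)$ busy teams, and $O(\sqrt\rho\,n)$ used edges at each team. Note that $\sqrt\rho=o(\varepsilon^6)$.

A slot that is not full has an idle team $a$ with letter A and an idle team $h$ with letter H. If either has an unused $R_2$-edge to an idle team of the opposite letter, add this game. Otherwise, consider the current games $uu'$ in which $u$ is at home, $au$ is an unused edge of $R_2$, and neither team is busy. There are at least $\varepsilon^6n/5$ of them. Likewise there are at least that many games $vv'$ of non-busy teams in which $v$ is away and $hv$ is an unused edge of $R_2$.

Only $O(\rho n^2)=o(\varepsilon^{18}n^2)$ edges have been used. By (R2), some $u'v'$ is an unused edge of $R_2$. Replace the games $uu',vv'$ by $au,u'v',vh$. This respects all letters. Repeating this fills the first phase, and each team loses $O(\sqrt\rho\,n)$ planned games.

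*Step 6.* We reduce to a bipartite graph, as is usual for 1-factorizations (see Perković and Reed, 1997). The unplayed games form a regular graph containing $R_1$. Its other edges have maximum degree at most $2\varepsilon^6n$. By regularity, it has equally many edges inside $T_1$ and inside $T_2$.

By Vizing's theorem and exchanges on alternating paths, split each of these two edge sets into $\lceil\varepsilon^4n\rceil$ matchings whose sizes differ by at most one. Each has at most $\varepsilon^2n$ edges. Pair the matchings in $T_1$ with matchings of the same size in $T_2$.

Extend each pair in turn to a perfect matching by unused edges of $R_1$. On the uncovered teams, these edges form a balanced bipartite graph of minimum degree at least $\varepsilon n/5$. At most $\varepsilon^4n^2$ edges have been used. So by (R1), any two sets of size $\varepsilon n/5$ on opposite sides are still joined by an edge. These two properties imply Hall's condition.

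What remains is regular and bipartite, and König's theorem splits it into perfect matchings. The first phase ends with HA or AH for every team, so the pairing rule preserves C1 at the junction. The schedule is feasible.

### Approximation ratio

Splitting a trip at most doubles its cost. The plan therefore has expected cost at most
$$(1+n^{-1/4})^{O(\log n)}\,\mathrm{LB}=(1+O(\varepsilon))\,\mathrm{LB}.$$

For an upper bound, let each team return home after every away game, except between the two games of a double trip played as placed. By the triangle inequality, the games played as placed in Step 4 cost no more than the plan.

All other games form a graph of maximum degree $O(\varepsilon n)$. Averaging the triangle inequality gives $d_{ij}\le(s(i)+s(j))/n$. So these games cost $O(\varepsilon\Delta)$. A failure has probability $n^{-\omega(1)}$ and costs at most $\Delta$. By (2), the expected total distance is at most $(1+O(\varepsilon))\mathrm{LB}$. This proves Theorem 1. ∎

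Given $\delta>0$, we can enumerate all schedules if $n$ is below a suitable polynomial in $1/\delta$. Otherwise we repeat the algorithm until the cost is at most $(1+\delta)\mathrm{LB}$. The cost is never below LB, so Markov's inequality bounds the expected number of runs by two. This gives a $(1+\delta)$-approximation in expected time $2^{\mathrm{poly}(1/\delta)}$ times a fixed polynomial in the input size.

## 5 HARDNESS FOR $k\ge3$

We prove Theorem 2. Constants in this section may depend on $k$. The proof rests on the fact that three residues modulo $k+1\ge4$ cannot differ pairwise by $\pm1$. We add a triangle to a path-partition gadget of the classical kind (Kirkpatrick and Hell, 1983). As in Zhao and Xiao (2023), we also use many dummy teams at one place.

Petrank (1994) proved the following for 3-dimensional matching in which each element lies in a bounded number of triples. It is NP-hard to distinguish instances with a perfect matching from instances in which every matching misses a fixed positive fraction of the elements. We may assume that each element lies in some triple. Repeating the third coordinate gives the same statement for $k$-tuples.

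**Construction.** We build a graph $G$ with vertex prices and edge weights. Each element is a vertex of price 1. Each tuple $(e_1,\dots,e_k)$ receives the following gadget.

- A *spine* $t_1\cdots t_k$ with prices $4,5,\dots,5$. Its edges have weight 5, except that the last has weight 9.
- A vertex $a$ of price 2, and a path $Z_1$ on $k-2$ vertices whose first vertex $b$ has price 2. The edges $e_1a,\ ab,\ at_1,\ t_1b$ have weights $2,3,4,4$.
- For $i\ge2$, a path $Z_i$ on $k-1$ vertices whose first vertex $z_i$ has price 1. The edges $z_ie_i,\ z_it_i$ have weights $2,6$.

The other vertices of the paths $Z_i$ start with price 0. Each edge of a path $Z_i$ has weight $18k$ and adds $9k$ to the prices of both its ends. Write $p_j$ for the resulting price of $j$.

The *gain* of a path is its total weight minus its total price. We claim that every path on at most $k$ vertices has negative gain, except for the following *tight* paths, which have gain zero:

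- the spines;
- the *inner* paths $at_1Z_1$ and $t_iZ_i$ for $i\ge2$;
- the *outer* paths $e_1aZ_1$ and $e_iZ_i$ for $i\ge2$.

Indeed, a path that meets some $Z_i$ without traversing all of it has gain at most $9(k-1)-9k$. For $i\ge2$, the path $Z_i$ has gain $-1$, and its two extensions have gain 0. A path containing $Z_1$ reduces to one of
$$b,\quad ba,\quad bt_1,\quad bae_1,\quad bat_1,\quad bt_1a,\quad bt_1t_2,\quad abt_1,$$
with gains $-2,-1,-2,0,-1,0,-2,-1$. All other paths lie in trees rooted at elements. Such a path has gain equal to minus the price of its vertex nearest the root, plus 4 if it uses the last edge of a spine. This proves the claim.

The $m$ vertices of $G$ are the *real* teams. Add dummy teams at one common place, at distance 1 from every real team, so that $n=2m^2$. Put $\lambda=1/(27k)$. Two real teams are at distance $2-\lambda w$ if they are joined by an edge of weight $w$, and at distance 2 otherwise. The triangle inequality holds. With $\tau_j$ counting the maximal away runs of $j$, the total distance of a schedule is
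$$2\sum_{j\text{ real}}(\tau_j+h_j)-\lambda\cdot(\text{total weight of the moves along edges of }G).\tag{7}$$
Let $\Gamma=n\sum_{j\text{ real}}(4-\lambda p_j)/(k+1)=\Theta(mn)$.

**Instances with a perfect matching.** Take the spine and the outer paths of each chosen tuple, and the inner paths of all other tuples. These tight paths partition $G$.

Label the teams by $\{0,\dots,n-2\}\cup\{\infty\}$ and use the circle method. Team $u$ meets $v$ in slot $u+v$, and meets $\infty$ in slot $2u$, modulo $n-1$. Give each path consecutive labels, with one dummy *guard* on each side. Let these *windows* of $k+2$ labels begin at $3r(k+1)+2$, for $r=1,2,\dots$

Team $\infty$ alternates between H and A. By default, $u$ hosts $v$ exactly when $(v-u)\bmod(n-1)$ is odd. We override this between the windows and each $u\ne\infty$ outside them. If $k+1$ divides $u$, then $u$ visits the real teams and hosts the guards. Otherwise it does the opposite.

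Each team other than $\infty$ meets the labels in cyclic order, and the default rule gives runs of length at most two. A team outside the windows therefore has runs of length at most $\max\{3,k\}=k$. For a team in a window, the overridden runs have length at most $k$. Those just before and just after a window have lengths 1 and $k-2$. So C1 holds.

Each real team repeats $\mathrm{HA}^k$, apart from $O(m)$ slots. Each path is traversed by $n/(k+1)-O(m)$ dummies. By (7), the cost is at most $\Gamma+O(m^2)$.

**Instances without a large matching.** Consider any feasible schedule. Split the visits of the dummies to real teams into maximal paths traveled in $G$. A *defect* is one of the following:

- such a path that is not tight;
- a game between two real teams;
- a maximal home run of a real team whose length is not 1;
- a maximal away run of a real team whose length is not $k$.

Real teams make only $O(m^2)$ moves along $G$. By (7) and the claim, the cost is at least
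$$\sum_{j\text{ real}}\bigl(2\tau_j+(2-\lambda p_j)h_j\bigr)+\lambda\cdot\#\{\text{non-tight paths}\}-O(m^2).$$
A home run of length $h$ followed by an away run of length $l\le k$ contributes $2+(2-\lambda p_j)h$ to the sum. This equals $(4-\lambda p_j)(h+l)/(k+1)$ if $(h,l)=(1,k)$. Otherwise it is larger by at least a positive constant, because $\lambda p_j\le1$. Hence the cost is at least
$$\Gamma+\Omega(\#\text{defects})-O(m^2).\tag{8}$$

Fix an interval of $12(k+1)$ slots. Let $I_r$ be this interval with $r(k+1)$ slots removed from each end. A real team is *clean* if it takes part in no defect meeting the interval. Its home slots in the interval then form one residue class modulo $k+1$, and all of them lie on tight paths. A tuple is clean if its gadget vertices and its elements are clean.

Consider a clean tuple. If the home games of $a$ in $I_1$ lay on both an inner and an outer path, the residues of $a,b,t_1$ would differ pairwise by $\pm1$. This is impossible. The residues also fix the direction in which each tight path is traveled. Two cases remain.

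- All home games of $a$ in $I_1$ lie on outer paths. Then the spine takes all home games of $t_1$ in $I_2$, and hence those of every $t_i$ in $I_3$. So outer paths take all home games of every $z_i$ in $I_4$. Thus this tuple takes all home games of its elements in $I_5$.
- All home games of $a$ in $I_1$ lie on inner paths. These take all home games of $t_1$ in $I_2$. So the spine takes no home game of any $t_i$ in $I_3$, and inner paths take all those of every $z_i$ in $I_4$. Thus this tuple takes no home game of its elements in $I_5$.

A clean element has a home game in $I_5$, and that game lies on exactly one outer path. Hence the tuples of the first kind form a matching. This matching covers every element whose tuples are all clean. Since occurrences are bounded, $\Omega(m)$ real teams are not clean.

There are $\Omega(n)$ disjoint intervals, and a defect affects at most $k$ teams in at most two of them. So there are $\Omega(mn)$ defects. By (8), the cost is at least $(1+\Omega(1))\Gamma$. This proves Theorem 2. ∎

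## 6 CONCLUSIONS AND FUTURE WORK

For metric distances, STTP(2) has a randomized approximation scheme, and its optimum is asymptotically equal to a lower bound that ignores the timetable. For every fixed $k\ge3$, approximation within some constant factor greater than one is NP-hard.

Our algorithm is not practical, and its error term is far from $O(1/n)$. It remains open whether that rate can be attained, and whether $\mathrm{OPT}\le(1+O(1/n))\mathrm{LB}$ always holds. We also leave open a deterministic scheme and the complexity of solving STTP(2) exactly.
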